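# Asymptotics of empirical de-Poissonization via a single variance bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a compound Poisson process with jumps in $\{1,\dots,N\}$ be observed on an equidistant grid. Ehm, Staude and Rotter estimate its jump rates by Fourier inversion of the logarithm of the empirical characteristic function. They give conditions, allowing bin width and rates to vary with the observation length, under which the estimates should be uniformly linearizable and asymptotically normal. Their argument uses a fourth-moment calculation, and it leaves open the terms beyond the quadratic one and the branch of the logarithm. We give a short, complete proof under the same conditions. It applies one variance bound for the empirical generating function twice, on a circle slightly larger than the unit circle and on a small one. The only limit theorem required is the central limit theorem for bounded summands.

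## 1. Introduction

Synchronous firing of $n$ nerve cells appears in the summed activity of a population as a jump of size $n$. Ehm et al. [6] proposed to recover the rates of such events from binned spike counts, and called their method empirical de-Poissonization. The statistical procedures based on it depend on a linear approximation and a normal approximation, which are the subject of this paper.

The model is a compound Poisson process whose jumps of size $n$ occur at rate $\nu_n\ge0$, $1\le n\le N$, with total rate $\nu_+=\sum_{n=1}^N\nu_n>0$. One observes its increments $Z_1,\dots,Z_L$ across $L$ bins of width $h$. We write
$$T=hL,\qquad x=h\nu_+$$
for the observation length and the expected number of jumps per bin. Limits are taken along a sequence of models in which $h$, $L$ and the rates may all vary. The conditions put forward in [6, Appendix A.2] are these.

(C0) $T\to\infty$, $h=O(1)$, and $\nu_+/T\to0$.

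(C1) Either $x=O(1)$; or $x\to\infty$, $e^{2x}/(Th)\to0$, and $h^2T=O(1)$.

The main result of [6] is not labelled as a theorem. It is developed in Section 3 and Appendix A of that paper, and proving it means solving the following problem.

**Problem:** Show that under (C0) and (C1) the linear approximation of the estimates is valid uniformly across linear functionals, and that the estimated rates and tail sums are consistent and asymptotically normal with the covariances given in [6].

In [6] the quadratic term in the expansion of the logarithm is shown to be negligible in mean square. The closest rigorous result is due to Buchmann and Grübel [1], who call the problem decompounding and prove asymptotic normality of the histogram-based estimates for fixed bin width and rates. Functional limit theorems for Fourier estimates, again in a fixed model but for more general jump measures, have been obtained by empirical process methods (Nickl and Reiß [8], Coca [2]). For varying bin width there are risk bounds for jump densities (Coca [3], Duval and Kappus [5]). We know of no earlier complete proof under (C0) and (C1).

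Several of our ingredients are borrowed. The linear term and its covariance kernel come from [6], and are rederived below. The elementary remainder bound for the logarithm was used for decompounding by van Es et al. [7], and it is customary to control that remainder through a supremum norm (e.g., [3]). Our small circle is a counterpart of the exponential weights in [1] and of the shifted contour of den Boer and Mandjes [4]. Bounding an analytic function by its mean square on a larger circle is a classical device, also familiar from limit theorems for random analytic functions (cf. Shirai [9]). Our contribution is the observation that, with two suitable choices of radii, this device solves the whole problem.

Section 2 expresses the estimates through power series. The theorem is stated in Section 3 and proved in Section 4, and Section 5 compares the proof with earlier arguments. Two appendices, neither of which is needed for the theorem, recover the fourth-moment lemma of [6] and treat populations of growing size.

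## 2. The rate estimates — a power series view

Put $\nu_0=-\nu_+$, and $\nu_n=0$ for $n>N$. The generating function of the bin counts and its empirical version are the entire functions
$$\phi(w)=e^{hg(w)},\quad g(w)=\sum_{n=1}^N\nu_n(w^n-1)=\sum_{n\ge0}\nu_nw^n,\qquad \widehat\phi(w)=\frac1L\sum_{l=1}^Lw^{Z_l}.$$
The *Fourier estimates* of [6] have the form
$$\widehat\lambda=\frac1{2\pi}\int_{-\pi}^{\pi}h^{-1}\log\widehat\phi(e^{i\theta})\,C(\theta)\,d\theta, \tag{2.1}$$
where the logarithm is continuous on $[-\pi,\pi]$ and vanishes at $\theta=0$. (If $\widehat\phi$ has a zero on the unit circle, put $\widehat\lambda=0$.) The kernel $C(\theta)=e^{-in\theta}$ gives the estimate $\widehat\nu_n$ of $\nu_n$. The kernel $R_m(\theta)=e^{-im\theta}/(1-e^{-i\theta})$, $m\ge1$, gives the estimate $\widehat\rho_m$ of the tail sum $\rho_m=\sum_{n\ge m}\nu_n$.

Both cases can be treated together. If $f(w)=\sum f_nw^n$ is analytic near the closed unit disc and $f(1)=0$, then
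$$\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\theta})e^{-in\theta}d\theta=f_n,\qquad \frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\theta})R_m(\theta)\,d\theta=-\sum_{n=0}^{m-1}f_n, \tag{2.2}$$
because the second integral is the coefficient of $w^{m-1}$ in $f(w)/(w-1)$. Hence any finite real combination $C$ of these kernels acts on such $f$ as $\sum_{n=0}^dc_nf_n$, for some real vector $c=(c_0,\dots,c_d)$. Taking $f=g$ identifies the target of (2.1) as $\lambda=\sum_{n=0}^dc_n\nu_n$.

The *histogram estimates* $\nu_n^*$ are the Taylor coefficients at $0$ of $h^{-1}\log\widehat\phi$, with the branch that is real at $0$. (If $\widehat\phi(0)=0$, put $\nu_n^*=0$.) These are the estimates of [1] and [6, Section 4]. We write $\lambda^*=\sum_{n=0}^dc_n\nu_n^*$.

## 3. Asymptotics

The linear approximations $U_n$ to the errors $\widehat\nu_n-\nu_n$ are defined by
$$\xi(w)=\frac{\widehat\phi(w)}{\phi(w)}-1=h\sum_{n\ge0}U_nw^n .$$
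The function $\xi$ is entire and has real coefficients. It is the average of the independent centered functions $w^{Z_l}/\phi(w)-1$. So for all complex $z,w$,
$$E\,\xi(z)\xi(w)=\frac1L\left(\frac{\phi(zw)}{\phi(z)\phi(w)}-1\right)=\frac hL\,\Gamma(z,w), \tag{3.1}$$
where
$$\Gamma(z,w)=\frac1h\Big(\exp\Big[h\sum_{n=1}^N\nu_n(z^n-1)(w^n-1)\Big]-1\Big)=:\sum_{m,n\ge0}\Omega_{m,n}z^mw^n. \tag{3.2}$$
Taking Fourier coefficients on $|z|=|w|=1$ gives $EU_mU_n=\Omega_{m,n}/T$. Thus $U_c=\sum_{n=0}^dc_nU_n$ has mean zero and variance $\sigma^2/T$, where by (2.2), applied in each variable,
$$\sigma^2=\sum_{m,n=0}^dc_mc_n\Omega_{m,n}=\frac1{(2\pi)^2}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\Gamma(e^{i\theta_1},e^{i\theta_2})\,C(\theta_1)C(\theta_2)\,d\theta_1d\theta_2. \tag{3.3}$$
Upon polarization these are the covariance formulae (3.5) and (3.6) of [6].

Let $\|\cdot\|$ be the $\ell^2$ norm of a sequence indexed by $n\ge0$. Then $\|\widehat\nu-\nu\|$ is the largest error among all linear functionals whose coefficients have norm at most one, and *uniform consistency* means $\|\widehat\nu-\nu\|=o_p(1)$. By Parseval's identity and (3.1),
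$$\Xi_1:=E\|U\|^2=\frac1{2\pi Th}\int_{-\pi}^{\pi}\Big(\exp\Big[h\sum_{n=1}^N\nu_n|e^{in\theta}-1|^2\Big]-1\Big)d\theta .$$
The exponent is at most $4x$ and has average $2x$. With Jensen's inequality this gives, as in [6],
$$\frac{2\nu_+}T\le\frac{e^{2x}-1}{Th}\le\Xi_1\le\frac{e^{4x}-1}{Th}. \tag{3.4}$$
In particular, $\nu_+/T\to0$ is necessary for $\Xi_1\to0$, and it is sufficient if $x$ is bounded.

**Theorem.** *Let the population size $N$ be fixed, or bounded, and assume (C0) and (C1).*

*(a) With probability tending to one, $\widehat\phi$ has no zero in the closed unit disc, the curve $\theta\mapsto\widehat\phi(e^{i\theta})$ has winding number zero about the origin, and all Fourier estimates coincide with the corresponding histogram estimates.*

*(b) The linear approximation is valid uniformly across functionals:*
$$\|\widehat\nu-\nu-U\|=o_p\big(\Xi_1^{1/2}\big).$$
*Hence the estimates are uniformly consistent if $\Xi_1\to0$, and in particular if $x=O(1)$.*

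*(c) Fix $d$, let $c=(c_0,\dots,c_d)$ be fixed or vary in a bounded set, and put $B=e^x(1+x)^d$. Then $\widehat\lambda-\lambda=o_p(1)$, and*
$$\widehat\lambda-\lambda=U_c+O_p(B/T),\qquad\text{where } B=o(\sqrt T).$$
*If $\sigma$ is bounded away from zero, or more generally if $\sigma\sqrt T/B\to\infty$, then*
$$\sqrt T\,(\widehat\lambda-\lambda)/\sigma\ \longrightarrow\ \mathcal N(0,1)\quad\text{in distribution.}$$

The condition on $\sigma$ is easy to check. Expanding the exponential in (3.2) represents $\Gamma$ as a sum, with nonnegative weights, of products $f(z)f(w)$ with real polynomials $f$. Each product contributes a square to (3.3). Keeping only the terms $\nu_n(z^n-1)(w^n-1)$ shows that *$\sigma^2\ge\nu_n$ for the estimate $\widehat\nu_n$ ($n\ge1$), and $\sigma^2\ge\rho_m$ for the estimate $\widehat\rho_m$.*

Some such condition is needed. For $\lambda=\nu_+$ we have $d=0$ and $\sigma^2=(e^x-1)/h$, so that $T\sigma^2/B^2=Lp_0(1-p_0)$ with $p_0=e^{-x}$. The condition in (c) is then exactly the necessary and sufficient one of [6, Appendix A.1].

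Joint normality is contained in (c). Suppose finitely many fixed functionals have asymptotic covariance matrix $S/T$, with the eigenvalues of $S$ bounded away from zero. For a unit vector $u$, their combination with weights $S^{-1/2}u$ has bounded coefficients and $\sigma=1$. By the Cramér–Wold device, $\sqrt T\,S^{-1/2}$ times the error vector is asymptotically standard normal. For fixed $h$ and $\nu$, the same device gives the limit $\mathcal N(0,S)$ for $\sqrt T$ times the error vector even if $S$ is singular, since $\sigma=0$ implies $U_c=0$ almost surely.

## 4. Validity of the approximations

**4.1. Preparations.** Conditions (C0) and (C1) imply
$$\frac{e^{6x}}L\to0,\qquad\frac{e^{4x}}T\to0,\qquad\frac{e^{2x}-1}{Th}\to0. \tag{4.1}$$
For bounded $x$ this holds because $L,T\to\infty$ and the third expression is $O(\nu_+/T)$. Otherwise $\epsilon=e^{2x}/(Th)\to0$, and the first two expressions equal $\epsilon^3(h^2T)^2$ and $\epsilon^2h^2T$.

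Let $\eta_r=\max_{|w|\le r}|\xi(w)|$. On the event $\{\eta_r\le1/2\}$ we may use the principal logarithm to define
$$G=g+h^{-1}\operatorname{Log}(1+\xi).$$
This function is analytic near the disc $|w|\le r$, is real at $0$, and satisfies $e^{hG}=\widehat\phi$. Its Taylor coefficients are therefore the $\nu_n^*$. Since $|\operatorname{Log}(1+u)-u|\le|u|^2$ for $|u|\le1/2$,
$$|G-g-h^{-1}\xi|\le\eta_r\,|h^{-1}\xi|\qquad(|w|\le r). \tag{4.2}$$
It remains to bound $\eta_r$. This is done by the following lemma, proved at the end of the section.

**Lemma.** *For $0<r<s$,*
$$E\,\eta_r^2\le\frac{1}{L\,(1-r^2/s^2)}\Big(\exp\Big[h\sum_{n=1}^N\nu_n(1+s^n)^2\Big]-1\Big). \tag{4.3}$$

**4.2. A large circle: proof of (a) and (b).** Take $r=1$ and $s=2^{1/(2N)}$. Then $(1+s^n)^2\le(1+\sqrt2)^2<6$ for $n\le N$, and $1-2^{-1/N}\ge1/(2N)$ by concavity of $t\mapsto1-2^{-t}$. Hence
$$E\,\eta_1^2\le2Ne^{6x}/L\to0. \tag{4.4}$$
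On the event $\{\eta_1\le1/2\}$, the function $\widehat\phi=e^{hG}$ has no zero in the closed unit disc. Moreover $G(1)=0$, because $g(1)=\xi(1)=0$. Thus $hG(e^{i\theta})$ is the logarithm in (2.1). It is periodic, so the winding number is zero, and (2.2) with $f=G$ gives $\widehat\lambda=\lambda^*$ for every $C$. This proves (a).

On the same event, Parseval's identity turns (4.2) into
$$\|\widehat\nu-\nu-U\|\le\eta_1\|U\|. \tag{4.5}$$
Since $\eta_1=o_p(1)$ and $\|U\|=O_p(\Xi_1^{1/2})$, this proves (b). ∎

**4.3. A small circle: proof of (c).** By (a) it suffices to consider $\lambda^*$. Take $s=1/(1+x)$ and $r=s/2$. The exponent in (4.3) is at most $x(1+3s)\le\min(4x,\,x+3)$, so
$$E\,\eta_r^2=O\big((e^x-1)/L\big)\to0.$$
By Cauchy's inequality, every $f$ analytic near $|w|\le r$ satisfies
$$\Big|\sum_{n=0}^dc_nf_n\Big|\le\kappa\,(1+x)^d\max_{|w|=r}|f(w)|,\qquad\kappa=2^d\sum_{n=0}^d|c_n|=O(1).$$
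We apply this to three functions.

(i) For $f=G-g-h^{-1}\xi$, on the event $\{\eta_r\le1/2\}$, inequality (4.2) gives $|f|\le\eta_r^2/h$. Hence $\lambda^*-\lambda-U_c=O_p(B/T)$. Also $B^2=O(e^{4x})=o(T)$ by (4.1).

(ii) For $f=h^{-1}\xi$ we get
$$EU_c^2=O\Big((1+x)^{2d}\,\frac{e^x-1}{Th}\Big)=O\Big(\frac{e^{2x}-1}{Th}\Big)\to0.$$
Together with (i) this proves consistency.

(iii) For $f=w^{Z_l}/\phi(w)-1$ we have $|f|\le e^{x(1+r)}+1\le3e^x$ on $|w|=r$. Hence $TU_c$ is a sum of $L$ independent centered variables, each bounded by $3\kappa B$. Its variance is $T\sigma^2$.

If $B/(\sigma\sqrt T)\to0$, the summands in (iii) are uniformly small relative to the standard deviation of their sum. Lindeberg's theorem then shows that $\sqrt T\,U_c/\sigma$ is asymptotically standard normal. By (i), it differs from $\sqrt T(\lambda^*-\lambda)/\sigma$ by $O_p(B/(\sigma\sqrt T))=o_p(1)$. ∎

*Proof of lemma.* Write $\xi(w)=\sum\xi_nw^n$. By the Cauchy–Schwarz inequality and Parseval's identity,
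$$\eta_r^2\le\Big(\sum_n|\xi_n|r^n\Big)^2\le\frac{\sum_n|\xi_n|^2s^{2n}}{1-r^2/s^2}=\frac1{1-r^2/s^2}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}|\xi(se^{i\theta})|^2d\theta .$$
Now take expectations, use (3.1) with $z=\overline w$, and note that $|w^n-1|\le1+s^n$ for $|w|=s$. ∎

## 5. Discussion

The proof is short because the variance formula (3.1) holds off the unit circle. If one stays on the unit circle, as in [6], three separate matters arise:

- The quadratic term calls for fourth moments, and for a comparison of orders of magnitude in each case of (C1).
- The branch of the logarithm calls for a uniform law of large numbers, in a quantitative form when the model varies.
- The cubic and higher terms still have to be bounded.

The single estimate (4.4) settles all three. The small circle then treats rates and tail sums alike, and one ratio, $B/(\sigma\sqrt T)$, controls both the remainder and Lindeberg's condition.

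For a fixed model and finitely many histogram estimates, the multinomial central limit theorem and the delta method already give a short proof of normality (cf. [1]). That argument does not reach the Fourier estimates, the uniform statement (b), or the regimes $h\to0$ and $x\to\infty$. The methods of [2], [3] and [8] cover more general jump measures than ours, at the price of smoothing kernels and empirical process theory. Section 4 needs no smoothing, covering argument or concentration inequality.

The proof also gives more than was stated. Part (a) and inequality (4.5) require only $Ne^{6x}/L\to0$. Section 4.3 does not involve $N$, so *part (c) holds for the histogram estimates without any restriction on the population size.* In [6] the number $N$ is a given feature of the model and does not occur in (C0) or (C1). Appendix B shows that the whole theorem remains true if $\log N=O(L^{1/3})$, and that (a) becomes false if $N$ may grow arbitrarily.

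## Appendix A: Fourth moments and a converse

**A.1. The lemma of [6].** Although we have not needed this lemma, it too has a short proof, valid for every $N$. Fix $|w|=1$, and put $a=1/|\phi(w)|\in[1,e^{2x}]$ and $Y=w^{Z_1}/\phi(w)-1$. Then $E|Y|^2=a^2-1$ and $|Y|^2\le2(a^2+1)$, so $E|Y|^4\le2(a^4-1)$.

In the fourth absolute moment of a sum of independent centered variables, only terms whose indices are paired survive. With $v=E|\xi(w)|^2=(a^2-1)/L$ we therefore have
$$E|\xi(w)|^4\le\frac{3(a^2-1)^2}{L^2}+\frac{2(a^4-1)}{L^3}\le3v^2+\frac{4e^{4x}}{L^2}\,v. \tag{A.1}$$
Averaging the first bound over the circle gives
$$\Xi_2:=\frac1{2\pi}\int_{-\pi}^{\pi}E\,|h^{-1}\xi(e^{i\theta})^2|^2d\theta\le3\Big(\frac{e^{4x}-1}T\Big)^2+\frac{2h}{T^3}\big(e^{8x}-1\big).$$
This is the lemma of [6], with its second constant improved from 3 to 2. The second bound in (A.1) gives $\Xi_2\le7e^{4x}\,\Xi_1/L$, hence $\Xi_2=o(\Xi_1)$ by (4.1). (The calculation in [6] uses the inequality $\cos2t-2\cos t+1\le1/2$, which fails at $t=\pi$. As the above shows, the lemma itself is unaffected.)

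**A.2. Necessity of $\Xi_1\to0$.** Assume only that $T\to\infty$ and $Ne^{6x}/L\to0$. Then *the estimates are uniformly consistent if and only if $\Xi_1\to0$.*

By (4.4) and (4.5), uniform consistency is equivalent to $\|U\|=o_p(1)$, which follows from $\Xi_1\to0$. Conversely, suppose that $\Xi_1$ is bounded away from zero along a subsequence. Along it, $e^{4x}/T^2=o(\Xi_1)$. This is clear where $x\le1$, and where $x>1$ we have by (3.4)
$$\frac{e^{4x}}{T^2}=\frac{e^{2x}}L\cdot\frac{e^{2x}}{Th}\le\frac{2e^{2x}}L\,\Xi_1.$$
Minkowski's inequality, (A.1) and Jensen's inequality now give
$$\big(E\|U\|^4\big)^{1/2}\le\sqrt3\,\Xi_1+2e^{2x}\,\Xi_1^{1/2}/T=(\sqrt3+o(1))\,\Xi_1 .$$
The Paley–Zygmund inequality $P[V\ge EV/2]\ge(EV)^2/(4EV^2)$, applied to $V=\|U\|^2$, yields $P[\|U\|^2\ge\Xi_1/2]\ge1/12-o(1)$. So $\|U\|$ does not tend to zero in probability.

## Appendix B: Populations of growing size

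**B.1. The theorem holds if $\log N=O(L^{1/3})$.** Boundedness of $N$ was used only to obtain $\eta_1=o_p(1)$. For larger $N$ this follows from a standard grid argument (cf. [4]).

Let $D(\theta)=\widehat\phi(e^{i\theta})-\phi(e^{i\theta})$. By the maximum principle, $\eta_1\le e^{2x}\max|D|$. Fix $\epsilon>0$, put $t=\epsilon e^{-2x}$, and take $J=\lceil e^{Lt^2/8}\rceil$ equidistant points on the circle. At each of them, Hoeffding's inequality for the real and imaginary parts gives $P[|D|>t]\le4e^{-Lt^2/4}$. Furthermore $|D'|\le L^{-1}\sum_lZ_l+EZ_1$, and this bound has expectation at most $2Nx$. Every $\theta$ lies within $\pi/J$ of a grid point, so by Markov's inequality
$$P[\eta_1>2\epsilon]\le4Je^{-Lt^2/4}+\frac{2\pi Nx}{Jt}\le\Big(8+\frac{2\pi Nx}t\Big)e^{-Lt^2/8}.$$
This tends to zero, because (4.1) implies $x/t=O(L)$ and $Lt^2/L^{1/3}=\epsilon^2(Le^{-6x})^{2/3}\to\infty$.

**B.2. Some restriction on $N$ is necessary.** Let $h=\nu_+=1$ and $L\to\infty$, so that (C0) and (C1) hold. Put $K=2L$ and $M=K^{L^3+1}$, and let the jump sizes be uniformly distributed on $\{M+K^j:1\le j\le L^3\}$. The expected number of pairs of equal jumps is $1/(2L)$. So with probability tending to one, all jumps have different sizes.

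On that event, select one jump from each non-empty bin. Let $I$ be the set of their indices $j$, and put $\theta=\pi\sum_{j\in I}K^{-j}$. Modulo $2\pi$ we have $\theta M=0$ and $\theta K^j=\pi\mathbf 1_{\{j\in I\}}+O(1/L)$.

Let $u$ range over a small fixed closed disc about $u_0=\log\log2<0$, contained in the open left half-plane, and put $w=\exp(i\theta+u/M)$. Then $|w|<1$ and, uniformly in $u$ and $j$,
$$w^{M+K^j}=\pm e^u+O(1/L),$$
with the minus sign exactly for $j\in I$. A bin containing $k_l\ge1$ jumps therefore has $w^{Z_l}=-e^{uk_l}+O(k_l/L)$. The empirical distribution of the jump counts $k_l$ converges in total variation, in probability, to the Poisson law with mean one. Consequently
$$\widehat\phi(w)\longrightarrow2e^{-1}-\exp(e^u-1)$$
in probability, uniformly in $u$. The limit has an isolated zero at $u_0$. By Rouché's theorem, $\widehat\phi$ has a zero in the open unit disc with probability tending to one, so (a) fails.
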